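# A SHORT CONVERGENCE PROOF, WITH A CORRECTION, FOR THE LIU–SUN INTERIOR-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short global convergence analysis of the line search interior-point algorithm of Liu and Sun. The assumptions are theirs: twice continuously differentiable functions, bounded iterates $x^k$, and bounded, uniformly positive definite Hessian approximations. When the penalty parameter is unbounded, we recover their conclusion that some limit point is a singular or an infeasible stationary point. When it is bounded, their conclusion that every limit point is a KKT point of the barrier problem is false as stated: on a convex quadratic program, the safeguard on the multipliers stalls the iteration at an infeasible point. We prove that this conclusion holds for the original algorithm exactly when the constraint residuals are not bounded away from zero. It holds without that proviso if the safeguard is waived for steplengths below any fixed positive threshold.

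**Key words.** nonlinear programming, interior-point method, line search, global convergence, counterexample

**AMS subject classifications.** 49M37, 65K10, 90C30, 90C51

## 1. Introduction

Interior-point methods treat the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le 0, \tag{1.1}$$

with $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$, through the barrier problems

$$\text{minimize } \psi(z)=f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{subject to } h(z)=c(x)+y=0, \tag{1.2}$$

where $z=(x,y)$, $y>0$, and $\mu>0$. Wächter and Biegler [7] showed that many line search methods of this kind can jam at a nonstationary point of a well-posed problem. The method of Byrd, Gilbert, and Nocedal [1] avoids this by using a trust region. Liu and Sun [5] kept the line search and relaxed the linearized constraints by means of an auxiliary step.

Their main result [5, Theorem 4.13] is a dichotomy that requires no constraint qualification. A bounded penalty parameter should lead to Karush–Kuhn–Tucker (KKT) points of (1.2), and an unbounded one to a singular or an infeasible stationary point of (1.1). The argument takes four propositions and ten lemmas. Results of the same type for other line search methods appear in [3, 4, 6], but we know of no other proof for the algorithm of [5].

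Our proof consists of four lemmas. One monotone quantity bounds the slacks in both cases, and one decrease estimate covers every admissible auxiliary step. If the penalty parameter is unbounded, this estimate yields the singular and infeasible alternatives together. We never need to determine when the Newton step is accepted.

We do not prove the literal statement of [5], because its first half is false. The algorithm shortens the primal step until the multipliers can be kept in a prescribed box, and this can drive the steplength to zero. We therefore introduce a threshold $\alpha_{\min}\ge0$ below which the box test is waived. The choice $\alpha_{\min}=0$ is the original algorithm. Under the assumptions of [5] (Assumption 4.1 below), we obtain the following.

- The unbounded case holds in full for every $\alpha_{\min}\ge 0$.
- The bounded case holds in full for every $\alpha_{\min}>0$.
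- For $\alpha_{\min}=0$, the bounded case holds if and only if $\liminf\|h(z^k)\|=0$, and this condition can fail.

Several ingredients are borrowed. Bounding the slacks through a rescaled merit function comes from [1] and is also used in [4, 5]. Shifting such a function to make it monotone is a known device; see, for example, [2]. The Cauchy step calculation is standard (compare [5, Proposition 2.2] and [4, Lemma 3.1]), as is the use of a range space condition to bound the auxiliary step [1]. Inequality (2.6) and the expansion of the complementarity products are from [5]. Resetting multipliers instead of shortening the step follows [8]. Everything we use is proved below.

Sections 2 and 3 recall the step and the algorithm, and section 4 contains the convergence proof. Section 5 treats the outer iteration, and section 6 gives the counterexample.

We write $g=\nabla f(x)$, $A=\nabla c(x)$, $Y=\operatorname{diag}(y)$, $\Lambda=\operatorname{diag}(\lambda)$, $e=(1,\dots,1)^\top$, and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_Q^2=u^\top Qu$. The iteration index $k$ is omitted when no confusion can arise. Constants in $O(\cdot)$ are independent of $k$ and of the steplength.

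## 2. The decomposed SQP step

Given $z$ with $y>0$, a multiplier $\lambda>0$, a matrix $B\succ0$, and a penalty parameter $\rho>0$, put

$$r=h(z),\qquad R=\begin{pmatrix}A\\ I\end{pmatrix},\qquad H=\begin{pmatrix}A\\ Y\end{pmatrix},\qquad Q=\begin{pmatrix}B&\\&Y^{-1}\Lambda\end{pmatrix},$$

$$M=R^\top Q^{-1}R=A^\top B^{-1}A+Y\Lambda^{-1}\succ0. \tag{2.1}$$

The auxiliary step $v$ approximately minimizes

$$q(v)=\tfrac12\|v\|_Q^2+\rho\|r+R^\top v\|. \tag{2.2}$$

It is built from the Newton step $v^N=-Q^{-1}RM^{-1}r$ and the Cauchy step $v^C=-Q^{-1}Rr$, using a constant $\nu\in(0,1)$.

**Procedure 2.1** ([5]). Take $v=v^N$ if $q(v^N)\le\nu q(0)$. Otherwise take any $v$ in the span of $v^N$ and $v^C$ with

$$q(v)\le\max\Big\{\nu q(0),\ \min_{0\le\alpha\le1}q(\alpha v^C)\Big\}. \tag{2.3}$$

In either case (2.3) holds and $v$ lies in the range of $Q^{-1}R$. Since $q(v)\le q(0)$,

$$\|v\|_Q^2\le2\rho\|r\|,\qquad \|R^\top v\|\le2\|r\|. \tag{2.4}$$

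The search direction $d=(d_x,d_y)$ minimizes $\nabla\psi^\top d+\frac12\|d\|_Q^2$ subject to $R^\top d=R^\top v$. With its multiplier written as $\lambda+d_\lambda$, it is determined by

$$Bd_x+A(\lambda+d_\lambda)=-g,\qquad \Lambda d_y+Yd_\lambda=\mu e-Y\lambda,\qquad R^\top d=R^\top v. \tag{2.5}$$

Let $\Delta=\|r\|-\|r+R^\top d\|$ and $\pi(\rho)=\nabla\psi^\top d-\rho\Delta$. We have $q(0)-q(v)=\rho\Delta-\frac12\|v\|_Q^2$, and $v$ is feasible for the problem that defines $d$. Hence

$$\pi(\rho)+\tfrac12\|d\|_Q^2\le\nabla\psi^\top v-[q(0)-q(v)]. \tag{2.6}$$

## 3. The algorithm for a fixed barrier parameter

The merit function is $\phi(z;\rho)=\psi(z)+\rho\|h(z)\|$, and the KKT residual of (1.2) is $F_\mu=(g+A\lambda,\ Y\lambda-\mu e,\ r)$.

**Algorithm 3.1.** Choose $x^0$, $y^0>0$, $\lambda^0>0$, $B_0\succ0$, $\rho_0>0$, and constants $0<\beta_1<1<\beta_2$, $\delta\in(0,1)$, $\sigma_0\in(0,\frac12)$, $\epsilon_1>0$, $\epsilon_2\ge\epsilon_3>0$, $\alpha_{\min}\ge0$. For $k=0,1,\dots$ do the following.

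*Step 1.* Compute $v$ by Procedure 2.1 with $\rho=\rho_k$, and $(d,d_\lambda)$ by (2.5).

*Step 2.* If $\pi(\rho_k)\le-\frac12\|d\|_Q^2$, set $\rho_{k+1}=\rho_k$. Otherwise set
$$\rho_{k+1}=\max\{(\nabla\psi^\top d+\tfrac12\|d\|_Q^2)/\Delta,\ 2\rho_k\}.$$

*Step 3.* Let $\hat\alpha$ be the largest $\alpha\le1$ with $y+\alpha d_y\ge0.005y$, and define the reset slack
$$y(\alpha)=\max\{y+\alpha d_y,\,-c(x+\alpha d_x)\}.$$
Let $\alpha_k$ be the largest $\alpha\in\{\hat\alpha,\delta\hat\alpha,\delta^2\hat\alpha,\dots\}$ that satisfies the Armijo condition

$$\phi(z+\alpha d;\rho_{k+1})-\phi(z;\rho_{k+1})\le\sigma_0\alpha\,\pi(\rho_{k+1}) \tag{3.1}$$

and, unless $\alpha\le\alpha_{\min}$, the box test

$$\beta_1\mu\le y_i(\alpha)(\lambda+\gamma d_\lambda)_i\le\beta_2\mu\quad(i=1,\dots,m)\quad\text{for some }\gamma\in[0,1]. \tag{3.2}$$

*Step 4.* Set $x^{k+1}=x+\alpha_kd_x$, $y^{k+1}=y(\alpha_k)$, and $\lambda^{k+1}=\lambda+\gamma d_\lambda$, with the largest $\gamma$ allowed by (3.2). If there is no such $\gamma$, set $\lambda^{k+1}=\mu Y_{k+1}^{-1}e$.

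*Step 5.* Stop if the new iterate passes one of these tests:

- (a) $\|F_\mu\|<\epsilon_1$;
- (b) $\|r\|\ge\epsilon_2$ and $\|Hr\|<\epsilon_3$;
- (c) $\|r\|<\epsilon_3$ and $\det(A_{\mathcal I}^\top A_{\mathcal I})<\epsilon_3$, where $A_{\mathcal I}$ consists of the columns of $A$ indexed by $\mathcal I=\{i:c_i\ge-\epsilon_3\}$.

Otherwise choose $B_{k+1}\succ 0$.

Three remarks are in order.

- For $\alpha_{\min}=0$ this is [5, Algorithm 3.4], read as the analysis there requires: the accepted step satisfies (3.1), with $\pi(\rho_{k+1})$ on the right. The printed formula has $\pi(\rho_k)$, and Remark 4.3 covers that version too. A positive $\alpha_{\min}$ changes nothing as long as the original steplengths exceed it.

- If $r=0$, then $v=0$, and (2.6) shows that $\rho$ is not increased. If $r\ne0$, then $v^C$ is a descent direction of $q$ at $0$, so $q(v)<q(0)$ and $\Delta>0$. Thus Step 2 is well defined and ensures $\pi(\rho_{k+1})\le-\frac12\|d\|_Q^2$. By Taylor's theorem and convexity of the norm, (3.1) holds for small $\alpha$. So Step 3 is finite whenever $\alpha_{\min}>0$.

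- The reset does not decrease any slack, and it replaces $h$ by $h_+$. It therefore does not increase $\phi$, and

$$\phi(z^{k+1};\rho_{k+1})\le\phi(z^k;\rho_{k+1})-\tfrac12\sigma_0\alpha_k\|d^k\|_{Q_k}^2, \tag{3.3}$$

$$r^k\ge0,\qquad \beta_1\mu e\le Y_k\lambda^k\le\beta_2\mu e\qquad(k\ge1). \tag{3.4}$$

## 4. Global convergence

In this section Algorithm 3.1 generates an infinite sequence, and the stopping tests play no role. The hypotheses are those of [5].

**Assumption 4.1.** The functions $f$ and $c$ are twice continuously differentiable on $\Re^n$, the sequence $\{x^k\}$ is bounded, and $\nu_1I\preceq B_k\preceq\nu_2I$ for constants $\nu_1,\nu_2>0$.

Let $\mathcal K=\{k\ge1:\rho_{k+1}>\rho_k\}$. Each increase at least doubles $\rho_k$. So either $\rho_k$ is eventually constant, or $\mathcal K$ is infinite and $\rho_k\to\infty$. By (3.4), the quantity $\nabla\psi^\top Q^{-1}\nabla\psi=g^\top B^{-1}g+\sum_i\mu^2/(y_i\lambda_i)$ is bounded. Hence there is a constant $C$ such that

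$$|\nabla\psi(z^k)^\top u|\le C\|u\|_{Q_k}\quad\text{for all }u\text{ and }k. \tag{4.1}$$

**Lemma 4.2.** *The sequences $\{r^k\}$, $\{y^k\}$, and $\{M_k\}$ are bounded.*

*Proof.* Put $\bar\rho=\rho_0/2$. Since $\|y\|$ outgrows $\ln\|y\|$, the function $\phi(z;\bar\rho)$ has a lower bound $L$ for $y>0$ and $x$ in a bounded set containing $\{x^k\}$. For such $z$ and for $\rho>\bar\rho$, define

$$\Phi(z;\rho)=\frac{\phi(z;\rho)-L}{\rho-\bar\rho}=\|h(z)\|+\frac{\phi(z;\bar\rho)-L}{\rho-\bar\rho}.$$

The first expression and (3.3) give $\Phi(z^{k+1};\rho_{k+1})\le\Phi(z^k;\rho_{k+1})$. The second shows that $\Phi$ is nonincreasing in $\rho$ and at least $\|h(z)\|$. Thus $\Phi_k=\Phi(z^k;\rho_k)$ is nonincreasing, and $\|r^k\|\le\Phi_k\le\Phi_0$. It follows that $y^k=r^k-c(x^k)$ is bounded. So is $M_k$, because $Y\Lambda^{-1}\preceq Y^2/(\beta_1\mu)$ for $k\ge1$. ∎

**Remark 4.3.** Suppose that (3.1) has $\pi(\rho_k)$ on the right. For $k\ge1$, this affects (3.3) only when $k\in\mathcal K$. For those $k$, (2.6), (4.1), and (2.4) give $\pi(\rho_k)\le C\sqrt{2\rho_k\Phi_k}$. Since $\rho_{k+1}-\bar\rho\ge\rho_k$, we get $\Phi_{k+1}\le\Phi_k+C\sqrt{2\Phi_k/\rho_k}$, and so $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}+C/\sqrt{2\rho_k}$. The increments are summable over $\mathcal K$, so Lemma 4.2 remains true. From here on, (3.3) is used only after $\rho_k$ has become constant.

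**Lemma 4.4.** *There is a constant $\kappa>0$ such that, whenever $r^k\ne0$,*

$$q(0)-q(v)\ge\kappa\rho_k\,\frac{r^\top Mr}{\|r\|}. \tag{4.2}$$

*Proof.* By Lemma 4.2, we can fix $\bar\alpha\in(0,1]$ with $\bar\alpha\|M_k\|\le1$ and $2\bar\alpha\|r^k\|\le\rho_0$ for all $k$. Let $s=r^\top Mr=\|v^C\|_Q^2$. Then $\bar\alpha s\le\|r\|^2$ and $\|r-\bar\alpha Mr\|^2\le\|r\|^2-\bar\alpha s$, so $\|r-\bar\alpha Mr\|\le\|r\|-\bar\alpha s/(2\|r\|)$. Therefore

$$q(0)-q(\bar\alpha v^C)\ge\frac{\rho_k\bar\alpha s}{2\|r\|}-\frac{\bar\alpha^2s}{2}\ge\frac{\rho_k\bar\alpha s}{4\|r\|},\qquad q(0)-\nu q(0)\ge(1-\nu)\frac{\rho_k\bar\alpha s}{\|r\|}.$$

By (2.3), we may take $\kappa=\bar\alpha\min\{\frac14,1-\nu\}$. ∎

We now treat the two cases, beginning with a bounded penalty parameter.

**Lemma 4.5.** *Let $\{\rho_k\}$ be bounded. If $\alpha_{\min}=0$, assume also that $\liminf\|r^k\|=0$. Then $\{y^k\}$ is componentwise bounded away from zero, and $F_\mu(z^k,\lambda^k)\to0$.*

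*Proof.* Consider only those $k\ge1$ for which $\rho_k$ has reached its final value $\rho$.

*Bounds.* By (3.3), $\psi(z^k)$ is bounded above. As $z^k$ is bounded, every $y_i^k$ stays away from zero. By (3.4) and (2.1), $\lambda^k$, $Q_k$, $Q_k^{-1}$, and $M_k^{-1}$ are bounded. Step 2 and (4.1) give $\frac12\|d\|_Q^2\le C\|d\|_Q+\rho\|r\|$. So $d$ is bounded, and by (2.5) so is $d_\lambda$. Summing (3.3), and combining (4.2) with $q(0)-q(v)\le\rho\Delta\le\rho\|R^\top d\|$, we obtain

$$\sum_k\alpha_k\|d^k\|^2<\infty,\qquad \|r^k\|=O(\|d^k\|). \tag{4.3}$$

*Steplengths.* For small $\varepsilon>0$, independent of $k$, and all $\alpha\in(0,\varepsilon]$, we have $y+\alpha d_y\ge y/2$. In particular $\hat\alpha\ge\varepsilon$. For these $\alpha$, Taylor's theorem and convexity of the norm give

$$\phi(z+\alpha d;\rho)-\phi(z;\rho)\le\alpha\pi(\rho)+O(\alpha^2\|d\|^2).$$

Since $\pi(\rho)\le-\frac12\|d\|_Q^2$, we can reduce $\varepsilon$ so that (3.1) holds for all $\alpha\le\varepsilon$.

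The reset adds $(-h(z+\alpha d))_+$ to the slack. Here $h(z+\alpha d)=r+\alpha R^\top d+O(\alpha^2\|d\|^2)$, with $r\ge0$ and $\|R^\top d\|\le2\|r\|$. Hence

$$y(\alpha)=y+\alpha d_y+O(\alpha\|r\|+\alpha^2\|d\|^2)\qquad(0<\alpha\le1). \tag{4.4}$$

By (4.3) and (4.4), $z^{k+1}-z^k=O(\alpha_k\|d^k\|)\to0$. By (4.4) and the second equation of (2.5),

$$y_i(\alpha)(\lambda+\alpha d_\lambda)_i=(1-\alpha)y_i\lambda_i+\alpha\mu+\alpha\,O(\|r\|+\alpha).$$

The sum of the first two terms lies in $[\beta_1\mu,\beta_2\mu]$, at distance at least $\alpha\mu\min\{1-\beta_1,\beta_2-1\}$ from the endpoints. After a further reduction of $\varepsilon$, the box test therefore holds with $\gamma=\alpha$ whenever $\alpha\le\varepsilon$ and $\|r\|\le\varepsilon$.

*Primal convergence.* If $\alpha_{\min}>0$, then $\alpha_k\ge\delta\min\{\varepsilon,\alpha_{\min}\}$, and (4.3) gives $d^k\to0$ and $r^k\to0$. If $\alpha_{\min}=0$, then $\alpha_k\ge\delta\varepsilon$ on the infinite set $\mathcal G=\{k:\|r^k\|\le\varepsilon\}$, so $d^k\to0$ and $r^k\to0$ along $\mathcal G$. Since $r^{k+1}-r^k\to0$, every large $k\in\mathcal G$ has $k+1\in\mathcal G$. Thus $\mathcal G$ contains all large $k$, and again $d^k\to0$ and $r^k\to0$.

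*Dual convergence.* Put $\tilde\lambda^k=\lambda^k+d_\lambda^k$, which is bounded. From (2.5), $d^k\to0$, and $z^{k+1}-z^k\to0$, we get

$$g^{k+1}+A_{k+1}\tilde\lambda^k\to0,\qquad Y_{k+1}\tilde\lambda^k\to\mu e.$$

By the second limit, Step 4 eventually takes $\gamma=1$, that is, $\lambda^{k+1}=\tilde\lambda^k$. Hence $F_\mu\to0$. ∎

For an unbounded penalty parameter we use the terminology of [5].

**Definition 4.6.** A feasible point of (1.1) is a *singular stationary point* if the gradients of its active constraints are linearly dependent. An infeasible point $x$ is an *infeasible stationary point* if $A(x)c(x)_+=0$.

**Lemma 4.7.** *If $\rho_k\to\infty$, then $H_kr^k$ and the least singular value of $H_k$ both tend to zero along $\mathcal K$.*

*Proof.* Let $k\in\mathcal K$. Then $r\neq0$, and the left side of (2.6) is positive. With (4.1) and (4.2), this gives

$$\kappa\rho_k\,r^\top Mr\le C\|r\|\,\|v\|_Q. \tag{4.5}$$

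We bound $\|v\|_Q$ in two ways. First, $\|v\|_Q^2\le2\rho_k\|r\|$ by (2.4), so $r^\top Mr=O(\rho_k^{-1/2})$. Second, let $\sigma$ be the least eigenvalue of $M$, and write $v=Q^{-1}Ru$. Then

$$\sigma\|v\|_Q^2=\sigma\,u^\top Mu\le\|Mu\|^2=\|R^\top v\|^2\le4\|r\|^2.$$

Inserting this and $r^\top Mr\ge\sigma\|r\|^2$ in (4.5) gives $\sigma^{3/2}\le2C/(\kappa\rho_k)$. Both claims follow, because (2.1) and (3.4) imply $M\succeq H^\top H/\max\{\nu_2,\beta_2\mu\}$. ∎

**Theorem 4.8.** *Let Algorithm 3.1 generate an infinite sequence, and let Assumption 4.1 hold. Then $\{z^k\}$ is bounded, and the following statements are true.*

(i) *Suppose that $\{\rho_k\}$ is bounded. If $\alpha_{\min}=0$, suppose also that $\liminf\|r^k\|=0$. Then every cluster point of $\{(x^k,y^k,\lambda^k)\}$ is a KKT point of (1.2). Moreover, $\{y^k\}$ is componentwise bounded away from zero, $\limsup c_i(x^k)<0$ for each $i$, and $g^k+A_k\lambda^k\to0$.*

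(ii) *Suppose that $\rho_k\to\infty$, with any $\alpha_{\min}\ge0$. Then $\{y^k\}$ is not componentwise bounded away from zero, and every cluster point $z^*$ of $\{z^k\}_{k\in\mathcal K}$ satisfies $A(x^*)c(x^*)_+=0$. If $h(z^*)=0$, in particular if $r^k\to0$, then $x^*$ is a singular stationary point and has an active constraint. Otherwise $x^*$ is an infeasible stationary point.*

*Proof.* Boundedness is Lemma 4.2. Part (i) follows from Lemma 4.5 and $c(x^k)=r^k-y^k$.

For (ii), let stars denote values at $z^*$. By Lemma 4.7, $A^*r^*=0$ and $Y^*r^*=0$, and some $u\ne0$ satisfies $A^*u=0$ and $Y^*u=0$. The vector $u$ is supported on $\mathcal J=\{i:y_i^*=0\}$. So $\mathcal J$ is nonempty, and the gradients indexed by $\mathcal J$ are linearly dependent.

The vectors $r^*$ and $y^*$ are nonnegative and complementary, and $c^*=r^*-y^*$. Hence $r^*=c^*_+$ and $A^*c_+^*=0$. If $r^*\ne0$, then $x^*$ is infeasible. If $r^*=0$, then $x^*$ is feasible and $\mathcal J$ is its active set. ∎

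The extra hypothesis in (i) is necessary. Indeed, for bounded $\rho_k$ the sequence $\{(z^k,\lambda^k)\}$ is bounded, by the first part of the proof of Lemma 4.5, and $r=0$ at any KKT point.

## 5. The overall algorithm and its termination

Fix $\mu_0>0$, $\tau\in(0,1)$, $\epsilon>0$, and a positive function $\theta$ with $\theta(\mu)\to0$ as $\mu\to0$.

**Algorithm 5.1** ([5]). For $j=0,1,\dots$, run Algorithm 3.1 from the current iterate with $\mu_j=\tau^j\mu_0$ and $\epsilon_1=\theta(\mu_j)$. Stop if this run ends without passing test (a), or if $\mu_j<\epsilon$.

Tests (b) and (c) ignore residuals with $\epsilon_3\le\|r\|<\epsilon_2$. In [5, Theorem 5.2] the tolerances are taken to be sufficiently small; we state an explicit condition instead.

**Theorem 5.2.** *Let $\alpha_{\min}>0$, and let Assumption 4.1 hold for each run of Algorithm 3.1. Suppose that either $\epsilon_2=\epsilon_3$, or no infeasible stationary point satisfies $\epsilon_3\le\|c(x)_+\|\le\epsilon_2$. Then Algorithm 5.1 stops after finitely many iterations, in one of two ways:*

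(i) *at an approximate infeasible or singular stationary point, in the sense of test (b) or (c), respectively;*

(ii) *at an approximate KKT point of (1.1), in the sense that $\mu_j<\epsilon$ and $\|F_{\mu_j}\|<\theta(\mu_j)$.*

*Proof.* Only finitely many $\mu_j$ are used, so it suffices to show that each run is finite. In an infinite run, test (a) is never passed, so $\rho_k\to\infty$ by Lemma 4.5. Take a subsequence of $\mathcal K$ along which $z^k\to z^*$. Along it, $H_kr^k\to0$. Also $\mathcal J\subseteq\mathcal I$ eventually, because $c_i^*=r_i^*\ge0$ for $i\in\mathcal J$. Hence $\det(A_{\mathcal I}^\top A_{\mathcal I})\to0$.

Since neither (b) nor (c) is passed, $\epsilon_3\le\|r^k\|<\epsilon_2$ for all large $k$ in the subsequence. Then $\epsilon_3<\epsilon_2$, and $x^*$ is an infeasible stationary point with $\epsilon_3\le\|c^*_+\|\le\epsilon_2$. This contradicts the hypothesis. ∎

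## 6. A counterexample

This section is not needed for the proofs above. It shows that the proviso in Theorem 4.8(i) cannot be removed, even with the particular auxiliary step implemented in [5, Algorithm 6.1]. Consider

$$\text{minimize } \tfrac12(x_1-1)^2+2000x_2\quad\text{subject to } -x\le0. \tag{6.1}$$

Take $\alpha_{\min}=0$, $\mu=1000$, $\rho_0=3000$, $\nu=0.98$, $\delta=0.1$, $\beta_2=2$, any admissible $\beta_1$ and $\sigma_0$, and tolerances below $1$. Start from $x^0=(-4000,17/9)$, $y^0=(1,17/9)$, and $\lambda^0=\mu e$. At each iterate put

$$t=1-x_1,\qquad w=x_2-1,\qquad \omega=\frac{\mu+w}{t},\qquad B^{-1}=\omega ee^\top+\operatorname{diag}\Big(\frac t{\mu^2},\frac w\mu\Big).$$

**Proposition 6.1.** *With these data, Algorithm 3.1 has an infinite run that satisfies Assumption 4.1, has $\rho_k=3000$ for all $k$, and converges to an infeasible point that is not stationary.*

*Proof.* We show by induction that

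$$\rho_k=3000,\quad \lambda=\mu e,\quad y=(1,x_2),\quad x_2=2-\tfrac19 10^{-k},\quad 4000+10^{-k}\le t\le4001. \tag{6.2}$$

This holds for $k=0$. Assume it at iteration $k$. Then $A=-I$, $r=(t,0)$, and $0.25\le\omega\le0.251$. The eigenvalues of $B^{-1}$ lie in $[0.0008,1]$. Moreover,

$$M=\omega ee^\top+\operatorname{diag}(m_1,m_2),\qquad m_1=\frac{t+\mu}{\mu^2},\quad m_2=\frac{w+x_2}{\mu},\quad m_1+m_2<0.01.$$

With $a=\omega+m_1\in[0.255,0.256]$, we have $Mr=t(a,\omega)$ and $\|r-Mr\|\le0.79t$.

*Auxiliary step.* The Cauchy–Schwarz inequality with the vector $(1,-1)$ gives $r^\top M^{-1}r\ge t^2/(m_1+m_2)\ge100t^2$. Hence, for $0\le\alpha\le1$,

$$q(\alpha v^N)\ge50(\alpha t)^2+3000(t-\alpha t)\ge3000t-45000>2940t=\nu q(0).$$

On the other hand, $q(v^C)\le\frac12at^2+2370t<2900t$. So Procedure 2.1 rejects $v^N$ and allows $v=v^C$, which we take.

This is also the step returned by [5, Algorithm 6.1]. That routine minimizes $q$ on the segments joining $v^N$ to $0$ and to $\min\{1,r^\top Mr/\|Mr\|^2\}v^C$. It returns the better point if that point has $q\le\nu q(0)$. Here the scaling factor is $1$, since $\|M\|\le1$. The convex function $q$ is minimized on the second segment at $v^C$, since its slope there toward $v^N$ is $(1-a)t^2-3000\|r-Mr\|>0$.

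*Direction and penalty.* Since $g=(-t,2\mu)$ and $B^{-1}(\mu+t,-\mu)^\top=(at,\mu)^\top$, substitution in (2.5) confirms that

$$d_x=(at,\mu),\qquad d_y=(0,-w),\qquad d_\lambda=0.$$

Also $\nabla\psi^\top v^C=-\omega t(t-2\mu)-t(t^2/\mu^2-1)<0$. By (2.6), $\rho_{k+1}=\rho_k$.

*Steplength.* Since $w\le x_2/2$, we have $\hat\alpha=1$. Using $-\ln(1-s)\le s+s^2$ on $[0,\frac12]$ and $B\succeq I$, we find

$$\phi(z+\alpha d;\rho_k)-\phi(z;\rho_k)\le\alpha\pi(\rho_k)+\alpha^2\Big(\tfrac12(at)^2+\frac{\mu w^2}{x_2^2}\Big)\le\alpha\pi(\rho_k)+\alpha^2\|d\|_Q^2.$$

So (3.1) holds for all $\alpha\le\frac14$. The reset slack is $y(\alpha)=(1,x_2+\alpha\mu)$, and $d_\lambda=0$. The box test therefore reads $x_2+\alpha\mu\le2$, which gives $\alpha_k=10^{-k-4}$. Thus $x_2$ increases by $10^{-k-1}$, and $t$ decreases by $\alpha_kat<0.2\cdot10^{-k}$. This proves (6.2) for $k+1$.

Finally, $\|Hr\|\ge\|r\|\ge4000$ throughout, so no stopping test is passed. The iterates converge to a point with $x_1^*\le-3999$, at which $A^*c_+^*=-c_+^*\ne0$. ∎

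The example locates the error in [5]. The proof of Lemma 4.4 there infers from a small component $r_i$ that $(R^\top d)_i$ cannot be very negative. This is true of the Newton step, for which $R^\top d=-r$, but the Cauchy step couples the constraints. Above, $r_2=0$ while $(R^\top d)_2<-1000$.

The numerical experiments of [5] use a different multiplier update, formula (6.7) there, which does not shorten the primal step. Neither the example nor our theorems concern that update.
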